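# Inference for directed mutual information at every strength of dependence: a rank-based approach

Claude

*Autonomous unpublished manuscript*

**Summary.** Purkayastha and Song (2022) quantify asymmetry between two variables by the directed mutual information ($DMI$) and a contrast $\Delta$. Their central limit theorems require dependent variables and smooth densities bounded away from zero and infinity. We give a new estimator of $DMI$ whose studentized form is asymptotically standard normal, uniformly over a class that includes independence and allows densities to vanish, jump or be unbounded. The class is governed by one exponent $\alpha$. Our estimators of $DMI$ and $\Delta$ are uniformly efficient when $\alpha>1/2$, and no estimator is when $\alpha\le1/2$. At independence, the confidence intervals can attain the optimal length up to a logarithmic factor. Mutual information is estimated from ranks alone, and the Gaussian, Student, Clayton and Gumbel copulas are covered. We also determine the minimax exponent for mutual information under joint conditions on Hellinger smoothness and low density values.

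## 1. Introduction

A claim that one variable dominates another in an observational study needs a measure of uncertainty. That measure should remain valid when the association is weak, as it often is in epigenetics.

Purkayastha and Song (2022) base such claims on $DMI$ and $\Delta$. Their main results, Theorems 3 and 4, assert asymptotic normality at rate $\sqrt{n_2}$, where $n_2$ is the size of a held-out subsample. They assume that the mutual information $MI$ is nonzero, and that the copula and marginal densities are smooth and bounded away from zero and infinity. The first assumption gives no guarantee near independence. The second excludes the three copula families in their simulations. A sequel on $H(X)-H(Y)$ keeps the boundedness assumption (Purkayastha and Song, 2023).

In this paper we remove both assumptions and recover full-sample efficiency, using a different estimator. Our main result is a joint studentized limit theorem for $MI$, $H(X)$ and $H(Y)$ that needs no lower bound on any variance. We also show that its regularity exponent cannot be lowered.

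The closest earlier results concern entropy in $\mathbb R^d$. For densities bounded below, the smoothness threshold for efficiency is $d/4$ (Birgé and Massart, 1995; Laurent, 1996). Densities that may vanish give slower rates (Han et al., 2020). Berrett, Samworth and Yuan (2019) and Berrett and Samworth (2023) prove efficiency for bounded, locally smooth densities, and the latter's uniform limit theorem assumes variances bounded away from zero. For divergences, Holzmann and Meister (2026) obtain the root-$n$ rate when the density ratio has smoothness above $d/2$. Testing independence has been studied as a separate problem (Hong and White, 2005; Berrett and Samworth, 2019). For rank-based Rényi information, Pál et al. (2010) give rates under a Lipschitz copula density, a condition that the usual copulas violate (Ding and Li, 2013). We know of no earlier nonparametric estimator of $MI$ proved to be both efficient and uniformly normal through independence.

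Section 2 defines the parameters and the regularity class. Section 3 gives the estimators and theorems, Section 4 gives examples, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Directed mutual information ($DMI$)

***The parameters.*** Let $(X,Y)$ have marginal densities $f_X,f_Y$, and let $c$ be the density of $(U,V)=(F_X(X),F_Y(Y))$. Put
$$\theta=(MI,-H(X),-H(Y))^T,\qquad \ell=(\log c(U,V),\log f_X(X),\log f_Y(Y))^T-\theta,\qquad \Sigma=E\ell\ell^T .$$
Since $H(X|Y)-H(Y|X)=H(X)-H(Y)$, the quantities $DMI=DMI(X|Y)$ and $\Delta=DMI(X|Y)-DMI(Y|X)$ equal
$$DMI=\frac{\theta_1}{1+e^{\theta_2-\theta_3}},\qquad \Delta=\theta_1\tanh\frac{\theta_3-\theta_2}{2}.$$
The efficient influence function of $\theta$ is $\ell$ (Laurent, 1996; Berrett et al., 2019). We therefore call an estimator $T_n$ of $g(\theta)$, based on $n$ independent observations, *efficient* if
$$T_n-g(\theta)=n^{-1}\sum_{i=1}^n\nabla g(\theta)^T\ell(X_i,Y_i)+o_P(n^{-1/2}).$$
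A limit holds *uniformly* over a class if it holds along every sequence of laws in that class.

***A Hellinger modulus.*** Fix $\nu\in[0,1)$. Let $S$ be the distribution function on $[0,1]$ with density proportional to $\{u(1-u)\}^{-\nu}$, and let $G=S^{-1}$. On the copula square, the *width* of a side $[u,u']$ is $S(u')-S(u)$. Thus $\nu=0$ gives ordinary length, while $\nu>0$ magnifies the edges. In $\mathbb R^d$, width means length.

A *box* is a product of bounded intervals whose widths are within a factor 2 of each other. Write $|B|$ for Lebesgue measure. For a density $f$ with law $P$, define
$$h_f(B)=\min_a\int_B(\sqrt f-a)^2=P(B)-\frac{(\int_B\sqrt f)^2}{|B|},\qquad \omega_f(t)=\sup\sum_jh_f(B_j).$$
The supremum is over finite families of disjoint boxes with $P(B_j)\le t$. Sums of oscillations over disjoint cubes go back to John and Nirenberg (1961). Here the boxes are limited by their probability.

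For $0<\alpha\le1$ and $L\ge2$, the density $f$ of a vector $Z$ is *$(\alpha,L)$-regular* if
$$\omega_f(t)\le Lt^\alpha\quad(t>0),\qquad E\big[\{f(Z)+|Z|\}^{1/L}\big]\le L. \tag{1}$$
Let $\mathcal F(\alpha,L)$ be the set of laws for which $c$, $f_X$ and $f_Y$ are $(\alpha,L)$-regular.

**Proposition 1.** *Each condition below implies $\omega_f(t)\le Ct^\alpha$, with $C$ depending only on the constants in that condition. In (a) and (b), $f$ is a density on $\mathbb R^d$, or a copula density with $d=2$ and $\nu=0$, and all arguments of $f$ are restricted to its domain.*

*(a) For some $0<s\le1$ and $\gamma>0$ with $1/\alpha=d/(2s)+1/\gamma$, and for all $y$ and $t>0$,*
$$\int\{\sqrt{f(x+y)}-\sqrt{f(x)}\}^2dx\le L|y|^{2s},\qquad P\{f(Z)\le t\}\le Lt^\gamma. \tag{2}$$

*(b) For some $0<\beta\le1$ with $\alpha\le2\beta/d$, there is a positive function $M$ such that $\int f\,(M^d/f)^\alpha\le L$ and*
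$$|\log f(y)-\log f(x)|\le\{M(x)|y-x|\}^\beta\quad\text{whenever } f(x)>0,\ |y-x|\le1/M(x).$$

*(c) We have $\alpha<1/(2-\nu)$, and $f=c$ is a positive $C^1$ copula density on $(0,1)^2$ with*
$$u(1-u)|\partial_u\log c|+v(1-v)|\partial_v\log c|\le L\,|\log\{u(1-u)v(1-v)\}|^L. \tag{3}$$
*In this case also $E\,c(U,V)^{1/8}\le C$.*

Part (b) is modelled on the condition of Berrett and Samworth (2023), but requires neither bounded $f$ nor $M\ge1$.

## 3. Estimation and inference for $DMI$ and $\Delta$

Split the data into $\mathcal D_1$, of size $n_1=\lceil n/\log n\rceil$, and $\mathcal D_2$, of size $m=n-n_1$. Choose $\tau=\tau_n$ with
$$n^{-1}\log^3n\le\tau\le n^{-1/2}.$$
We use $\mathcal D_1$ only to form cells of probability about $\tau$. Recursive partitioning by marginal quantiles is due to Darbellay and Vajda (1999). The digamma correction below follows Grassberger (1988) and Kraskov et al. (2004).

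***The partitions.*** The *Euclidean tree* for data in $\mathbb R^d$ starts from the cube $(-n^{\log n},n^{\log n}]^d$. Every cube holding more than $n_1\tau$ points of $\mathcal D_1$ is cut into $2^d$ equal cubes. The cells are the leaves, together with the complement of the starting cube, which is assigned volume 1. Applied to $X$ and to $Y$, this gives partitions $\mathcal P_2$ and $\mathcal P_3$.

For the *copula tree*, let $\hat q_X(t)$ be the $\lceil n_1t\rceil$th smallest $X$ in $\mathcal D_1$ for $0<t<1$, with $\hat q_X(0)=-\infty$ and $\hat q_X(1)=\infty$. Define $\hat q_Y$ likewise. A dyadic square $(x,x']\times(y,y']\subset(0,1]^2$ represents the rectangle
$$\big(\hat q_X\{G(x)\},\hat q_X\{G(x')\}\big]\times\big(\hat q_Y\{G(y)\},\hat q_Y\{G(y')\}\big].$$
Starting from the unit square, quarter every square whose rectangle holds more than $n_1\tau$ points of $\mathcal D_1$. The rectangles at the leaves form $\mathcal P_1$.

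Let $K_a$ be the number of cells in $\mathcal P_a$, and let $K=\operatorname{diag}(K_1,K_2,K_3)$.

***The estimators.*** Let $N(E)$ count the points of $\mathcal D_2$ in $E$. Put $\lambda(E)=\psi\{N(E)\}-\psi(m)$, where $\psi$ is the digamma function. A set on one axis is identified with the corresponding strip in the plane. If the $i$th point of $\mathcal D_2$ lies in $A_i\times B_i\in\mathcal P_1$, $I_i\in\mathcal P_2$ and $J_i\in\mathcal P_3$, set
$$\hat\ell_i=\big(\lambda(A_i\times B_i)-\lambda(A_i)-\lambda(B_i),\ \ \lambda(I_i)-\log|I_i|,\ \ \lambda(J_i)-\log|J_i|\big)^T .$$
Our estimator is $\hat\theta=m^{-1}\sum_i\hat\ell_i$. Substitution gives $\widehat{MI}$, $\widehat{DMI}$ and $\hat\Delta$.

**Theorem 1.** *Uniformly over $\mathcal F(\alpha,L)$,*
$$\hat\theta-\theta=n^{-1}\sum_{i=1}^n\ell(X_i,Y_i)+O_P(\tau^\alpha\log^2n)+o_P(n^{-1/2}).$$
*The corresponding expansion holds for the Euclidean-tree estimator of $\int f\log f$, uniformly over $(\alpha,L)$-regular densities on $\mathbb R^d$.*

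***Asymptotic behavior of $\widehat{DMI}$ and $\hat\Delta$.*** The matrix $\Sigma$ is singular at independence, and also when a marginal is uniform. A second-order term then determines the fluctuations. Define
$$\Lambda=\Sigma+\frac K{2m},\qquad \hat\Lambda=\frac1m\sum_{i=1}^m(\hat\ell_i-\hat\theta)(\hat\ell_i-\hat\theta)^T-\frac K{2m}.$$
The signs differ because the sample covariance counts the second-order variance twice. Cattaneo et al. (2014) found the same effect for kernel $U$-statistics.

**Theorem 2.** *Let $\alpha>1/2$ and $n\tau^{\alpha+1/2}\log^2n\to0$. Uniformly over $\mathcal F(\alpha,L)$,*
$$\sqrt m\,\Lambda^{-1/2}(\hat\theta-\theta)\overset{\mathcal D}\to N(0,I_3),\qquad \Lambda^{-1/2}\hat\Lambda\Lambda^{-1/2}\overset{P}\to I_3 .$$

For $g\in\{MI,DMI,\Delta\}$, let $\hat s_g^2=\nabla g(\hat\theta)^T\hat\Lambda\nabla g(\hat\theta)/m$. Let $z$ be the upper $p/2$ quantile of $N(0,1)$.

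**Theorem 3.** *Under the conditions of Theorem 2, the following hold over $\mathcal F(\alpha,L)$.*

*(a) The estimators $\widehat{MI}$, $\widehat{DMI}$ and $\hat\Delta$ are uniformly efficient.*

*(b) Both $(\widehat{MI}-MI)/\hat s_{MI}$ and $(\widehat{DMI}-DMI)/\hat s_{DMI}$ converge uniformly to $N(0,1)$.*

*(c) The statistic $(\hat\Delta-\Delta)/\hat s_\Delta$ converges to $N(0,1)$ along every sequence with $\{MI+|H(X)-H(Y)|\}/\sqrt\tau\to\infty$. At a fixed law with $MI=0$ and $H(X)=H(Y)$, it converges to $N(0,1/4)$.*

*(d) The interval $\hat\Delta\pm(z\hat s_\Delta+n^{-1}\log n)$ has asymptotic coverage at least $1-p$, uniformly.*

Part (c) gives the limit at every fixed law in the class. The variance $1/4$ is the known behavior of a Wald statistic for a product at the origin (Glonek, 1993). Part (d) yields a test of $\Delta=0$ that needs no preliminary test of independence.

**Remark 1.** The choice $\tau=n^{-1}\log^3n$ is valid for all $\alpha>1/2$ at once. If $\alpha$ is known, one may take $\tau=(n\log^3n)^{-2/(2\alpha+1)}$. Under independence, all three standard errors are then $O_P(r_n\log^{3/2}n)$, where
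$$r_n=n^{-2\alpha/(2\alpha+1)} .$$

**Remark 2.** Both $\widehat{MI}$ and $\hat s_{MI}$ depend only on ranks, and uniform marginals are regular. Every conclusion about $MI$ therefore holds for arbitrary continuous marginals, provided $c$ is regular.

**Remark 3.** We use no result of Purkayastha and Song (2022), whose argument has two difficulties. The error in their Lemma 1 has conditional mean $-\sqrt{n_2}\int c\log(c/\hat c)$, and consistency of $\hat c$ does not make this negligible. They also take $\Sigma$ to be diagonal, which it need not be. For a normal pair with correlation $\rho$, for example, $\Sigma_{23}=\rho^2/2$.

***Optimality.*** Let $P_0$ be the law of independent $X\sim U(0,1)$ and $Y\sim U(0,2)$.

**Theorem 4.** *Let $L$ be sufficiently large and let $g\in\{MI,DMI,\Delta\}$.*

*(a) Suppose intervals for $g$ have asymptotic coverage at least $1-p>1/2$, uniformly over $\mathcal F(\alpha,L)$. Then $\liminf P_0(\text{length}\ge\epsilon r_n)>0$ for some $\epsilon>0$.*

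*(b) If $\alpha\le1/2$, no estimator of $g$ is uniformly efficient over $\mathcal F(\alpha,L)$.*

*(c) Let $0<s\le1\le\gamma<\infty$ and $\alpha=s\gamma/(s+\gamma)$. Let $\mathcal C$ consist of the copula densities satisfying (2) and the moment bound in (1). With $\nu=0$ and $\tau=n^{-1}\log^3n$, uniformly over $\mathcal C$,*
$$\widehat{MI}-MI=O_P(n^{-1/2}+n^{-\alpha}\log^5n).$$
*Conversely, for every $\alpha'>\min(\alpha,1/2)$,*
$$\liminf_n\ \inf_{T_n}\ \sup_{\mathcal C}P(|T_n-MI|>n^{-\alpha'})\ge1/2 .$$

Thus $MI$ can be estimated efficiently over $\mathcal C$ when $1/s+1/\gamma<2$, and cannot be estimated at rate $n^{-1/2}$ when $1/s+1/\gamma>2$. The classical bivariate threshold $s>1/2$ is the limit $\gamma\to\infty$. At the other end, every copula density satisfies the second inequality of (2) with $\gamma=1$.

## 4. Examples

***I: Bounded densities.*** Suppose $c$ is positive and Hölder of order above $1/2$ on the closed square. Suppose each marginal density is positive and Hölder of order above $1/4$ on a compact interval, and zero outside it. Then (2) holds for every $\gamma$, with the marginal $s$ capped at $1/2$ by the endpoint jumps. Theorems 2 and 3 apply with $\nu=0$. This covers the smooth, bounded setting of Purkayastha and Song (2022) on such supports.

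***II: Standard copulas.*** By symmetry, it suffices to check the $u$-derivative in (3).

- *Gaussian.* With normal scores $x,y$, we have $|\partial_x\log c|\le C(|x|+|y|)$ and $u(1-u)\le C\,du/dx$.
- *Student.* With Student scores, $|\partial_x\log c|\le C/(1+|x|)$ and $u(1-u)\le C(1+|x|)\,du/dx$.
- *Clayton, $\vartheta>0$.* The quantity $u\,\partial_u\log c=-(\vartheta+1)+(2\vartheta+1)u^{-\vartheta}/(u^{-\vartheta}+v^{-\vartheta}-1)$ is bounded.
- *Gumbel, $\vartheta\ge1$.* Put $x=-\log u$, $y=-\log v$ and $A=(x^\vartheta+y^\vartheta)^{1/\vartheta}$. Then $c=e^{x+y-A}(xy)^{\vartheta-1}A^{1-2\vartheta}(A+\vartheta-1)$. Since $0\le\partial_xA\le1$ and $A\ge x\ge1-u$, the quantity $(1-u)|\partial_x\log c|$ is bounded.

With $\nu=1/2$, all these copulas are regular for every $\alpha<2/3$.

***III: Standard marginals.*** Proposition 1(b) holds with $\beta=1$ and every $\alpha<1$ for the normal, exponential, log-exponential and Student densities, including the Cauchy. Take $M(x)$ to be a large multiple of $1+|x|$, $1+1/x$, $1+e^x$ and $1/(1+|x|)$, respectively. Together with II, this covers every design in the second simulation study of Purkayastha and Song (2022).

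## 5. Discussion

Inference for $DMI$ and $\Delta$ needs neither bounded densities nor $MI\ne0$, and $\alpha>1/2$ is the exact condition for uniform efficiency over $\mathcal F(\alpha,L)$. We have not settled the boundary $1/s+1/\gamma=2$ or the logarithmic factor in Remark 1. The results are asymptotic, and we report no finite-sample study. They concern $\Delta$ as a parameter: its sign depends on the units of $X$ and $Y$, so a causal reading needs further assumptions.

## Appendix

Constants in $\lesssim$, $\gtrsim$ and $\asymp$, and the small constant $\delta>0$, depend only on $\nu$, $d$ and the parameters of the class. Throughout, $n$ is large.

We use the Efron–Stein inequality in the following form (Boucheron et al., 2013, Section 3.1). If $F$ is a symmetric function of i.i.d. $Z_1,\dots,Z_m$, and $F'$ is any function of $Z_2,\dots,Z_m$, then
$$\operatorname{Var}F\le mE(F-F')^2. \tag{4}$$

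### A.1 Proof of Proposition 1

(a) We have $h_f(B)=(2|B|)^{-1}\iint_{B\times B}\{\sqrt{f(x)}-\sqrt{f(y)}\}^2$. By (2), disjoint boxes with diameters in $(r/2,r]$ therefore satisfy $\sum h_f(B)\lesssim r^{2s}$. Summing over dyadic scales gives the same bound for disjoint boxes of diameter at most $r$.

Take a box of larger diameter and probability at most $t$. Halve its sides repeatedly, obtaining boxes $B'$ with diameter in $(r/2,r]$. The mean $a$ of $\sqrt f$ on $B'$ satisfies $a^2\le t/|B'|\le Ct/r^d$. Also $f\le4(\sqrt f-a)^2$ wherever $f>4a^2$. Hence
$$P(B')\le P(B'\cap\{f\le4Ct/r^d\})+4h_f(B').$$
Since $h_f\le P$, we obtain $\omega_f(t)\lesssim r^{2s}+(t/r^d)^\gamma$. Choose $r=t^{\gamma/(2s+d\gamma)}$.

(b) Let $B$ have diameter $r$ and probability at most $t$. Fix $x\in B$ with $f(x)>0$, and write $M=M(x)$. If $Mr\le1$, then $h_f(B)\lesssim(Mr)^{2\beta}P(B)$ and $t\gtrsim f(x)r^d$. If $Mr>1$, shrinking $B$ towards $x$ by the factor $1/(Mr)$ shows that $t\gtrsim f(x)M^{-d}$. In both cases,
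$$h_f(B)/P(B)\lesssim\{tM(x)^d/f(x)\}^\alpha .$$
Integrate against $f$ over $B$, and sum over the boxes.

(c) Use the coordinates $x=(S(u),S(v))$. In them, widths are lengths and the data have density $\tilde f=c\,G'(x_1)G'(x_2)$, where
$$G'(x_1)\asymp\min(x_1,1-x_1)^{\nu/(1-\nu)}. \tag{5}$$
Let $\varrho(x)$ be the distance to the boundary. Since $G'(x_1)$ is proportional to $\{u(1-u)\}^\nu$, condition (3) shows that $\log c$ and $\log\tilde f$ have gradients $O(\varrho^{-1-\epsilon})$ for each $\epsilon>0$.

Apply the argument of (b) with $\beta=1$ and $M=C\varrho^{-1-\epsilon}$, using $c$ for oscillations and $\tilde f$ for probabilities. It gives $\omega_c(t)\lesssim t^\alpha\int\tilde f^{1-\alpha}M^{2\alpha}$. Both marginals of $\tilde f$ equal $G'$. By Jensen's inequality, the integral is at most a multiple of
$$\int_0^{1/2}G'(x)^{1-\alpha}x^{-2\alpha(1+\epsilon)}dx .$$
By (5), this is finite for small $\epsilon$ when $\alpha(2-\nu)<1$.

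Finally, put $w=u(1-u)v(1-v)$. By (3), $c(u,v')\asymp c(u,v)$ for $|v'-v|\le w^2$. Since $\int c(u,v')dv'=1$, we get $c\lesssim w^{-2}$. The Cauchy–Schwarz inequality gives $Ew^{-1/4}\le E\{U(1-U)\}^{-1/2}<\infty$. ∎

### A.2 Proof of Theorem 1

Let $\hat P$ be the empirical law of $\mathcal D_1$. With probability at least $1-1/n$, every product of intervals $B$ satisfies
$$|\hat P(B)-P(B)|\le C(\log n)^{-1/2}\max\{P(B),\tau\}. \tag{6}$$
To see this, apply Bernstein's inequality and $n_1\tau\ge\log^2n$ to the polynomially many products whose endpoints are marginal quantiles of order $j/n^2$. Any other product lies between two of these whose probabilities differ by $O(n^{-2})$.

In A.2 and A.3 we condition on a realization of $\mathcal D_1$ satisfying (6). All bounds are uniform over such realizations, so the limits also hold unconditionally. The points of $\mathcal D_2$ are $Z_1,\dots,Z_m$. We view the copula tree in $(U,V)$ coordinates.

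**Lemma 1.** *(i) Each tree has depth $O(\log^2n)$, its nodes are boxes, and each child has volume comparable to its parent's. In the copula tree, a side at level $j$ has width $\{1+o(1)\}2^{-j}$ and length $\gtrsim\tau$.*

*(ii) Every cell has probability at most $2\tau$. For a suitable constant $\epsilon_0>0$, call a cell light if its probability is below $\epsilon_0\tau$, and heavy otherwise. The number of light cells is $K^\circ\lesssim\tau^{\alpha-1}\log^2n$. Hence $K_a\asymp1/\tau$.*

*(iii) For $a\ne a'$,*
$$\Gamma:=\sum_{A\times B\in\mathcal P_1}P(A\times B)\Big(\frac1{|A|}+\frac1{|B|}\Big)\lesssim\tau^{\delta-1},\qquad \sum_{R\in\mathcal P_a,\,R'\in\mathcal P_{a'}}P(R\cap R')^2\lesssim\tau^{1+\delta}.$$

*Proof.* By (6), leaves have probability at most $2\tau$, and split nodes have probability at least $\tau/2$. By (1), the outer Euclidean cell has probability at most $Ln^{-(\log n)/L}$. Hölder's inequality and (1) also give
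$$P(E)\lesssim|E|^{1/(L+1)}. \tag{7}$$

(i) By (7), a split Euclidean cube has volume $\gtrsim n^{-L-1}$. This bounds the depth of the Euclidean tree.

In the copula tree, let $(t,t']$ be the image under $G$ of a side of a dyadic square in the tree. If the square is split, then $t'-t\ge\tau-1/n_1\ge\tau/2$. By (5), adjacent intervals of equal length have images of comparable length. So every node has $t'-t\gtrsim\tau$, and each of $t$ and $1-t'$ is either zero or $\gtrsim\tau$. Since $G'$ is bounded, the depth is $O(\log n)$.

The actual side divides $(0,1)$ into at most three intervals. Their $\hat P$-probabilities are within $1/n_1$ of $t$, $t'-t$ and $1-t'$. By (6), their lengths are $1+o(1)$ times these numbers. Let $\sigma$ be the increasing affine map from $(t,t']$ onto the actual side. Then $\sigma'$, $\sigma(u)/u$ and $\{1-\sigma(u)\}/(1-u)$ are all $1+o(1)$. Changing variables in $\int S'$ shows that the width is $\{1+o(1)\}2^{-j}$. The remaining claims follow.

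(ii) Let $R$ be a light leaf with parent $R'$, so that $|R|\ge\delta|R'|$. Move the endpoints of $R$ to those of $R'$, linearly on the width scale. By continuity, there is a box $B$ with $R\subset B\subset R'$ and $P(B)=\tau/2$. Applying the Cauchy–Schwarz inequality on $R$ and on $B\setminus R$ gives
$$\int_B\sqrt f\le\{P(B)|B|\}^{1/2}\big(\sqrt{2\epsilon_0}+\sqrt{1-\delta}\big).$$
For small $\epsilon_0$, it follows that $h_f(B)\gtrsim\tau$. Parents at the same level are disjoint, so $O\{\omega_f(\tau)/\tau\}$ of them have a light child. Sum over the levels.

(iii) A cell $A\times B$ has comparable widths, so $|B|\lesssim|A|^{1-\nu}$. Choose $\epsilon>0$ with $(1-\epsilon)(2-\nu)>1$. The cells with $|A|\le\tau^{1-\epsilon}$ have total area $\lesssim\tau^{(1-\epsilon)(2-\nu)-1}$, and hence total probability $\lesssim\tau^\delta$ by (7). Since $|A|\gtrsim\tau$, they contribute $O(\tau^{\delta-1})$ to $\sum P(A\times B)/|A|$. The other cells contribute at most $\tau^{\epsilon-1}$. The terms in $1/|B|$ are symmetric.

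For the second sum, at most $\tau^{-1/2}$ cells of $\mathcal P_1$ have $2^{-j}>\tau^{1/4}$. Their intersections contribute $O(\tau^{3/2})$. Cells of $\mathcal P_2$ and $\mathcal P_3$ are vertical and horizontal strips of total breadth at most $2\tau$. So every remaining intersection $E$ has area $O(\tau^{5/4})$, and
$$P(E)\le C\tau^{9/8}+P(E\cap\{c>\tau^{-1/8}\}).$$
Multiplying by $P(E)\le2\tau$ and summing gives at most $C\tau^{9/8}+2\tau P(c>\tau^{-1/8})\lesssim\tau^{1+\delta}$. ∎

**Lemma 2.** *Let $f$ be regular. Put $\bar f=P(R)/|R|$ on each cell $R$ of its tree, and $w=f/\bar f$. Then*
$$Ee^{\delta|\log f|}\lesssim1,\qquad |E\log w|\lesssim\tau^\alpha\log^2n,\qquad E\log^2w\lesssim\tau^\alpha\log^4n .$$
*Moreover, $\int(\sqrt c-\sqrt{\bar c})^2\lesssim\tau^\alpha$.*

*Proof.* Condition (1) bounds $Ef^\delta$. For small $\delta$, Hölder's inequality gives
$$Ef^{-\delta}\le\{E(1+|Z|)^{1/L}\}^{1-\delta}\Big\{\int(1+|x|)^{-(1-\delta)/(L\delta)}dx\Big\}^\delta\lesssim1 .$$
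This proves the first bound. It also shows that the outer cell contributes $O(n^{-2})$ to the next two.

On a leaf $R$, we have $\int_R(\sqrt f-\sqrt{\bar f})^2=2P(R)(1-x)$ and $h_f(R)=P(R)(1-x^2)$, where $x=\int_R\sqrt f/\{P(R)|R|\}^{1/2}\le1$. So over the union of the leaves,
$$\int\bar f(\sqrt w-1)^2\le2\omega_f(2\tau)\lesssim\tau^\alpha,\qquad \int f\log w=\int\bar f\,(w\log w-w+1).$$
Put $T=\exp(4\log^2n)$. For $0\le w\le T$,
$$0\le w\log w-w+1\lesssim(\sqrt w-1)^2\log T,\qquad w\log^2w\lesssim(\sqrt w-1)^2\log^2T .$$
These give the stated bounds on $\{w\le T\}$. In dimension $d$, replace $T$ by $T^d$.

Every cell has volume at most $\sqrt T$, and the reciprocal probability of the cell containing $Z$ has mean $O(n)$. The Cauchy–Schwarz inequality therefore gives $Ew^\delta\lesssim nT^{\delta/2}$ for small $\delta$. Hence
$$E(\log^2w;\,w>T)\lesssim T^{-3\delta/4}Ew^\delta=O(n^{-2}).\qquad∎$$

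**Lemma 3.** *Let $N'\sim\operatorname{Bin}(m-1,q)$ with $q>0$. Put $\mu=(m-1)q$, $\xi=N'/\mu-1$ and $e=\psi(N'+1)-\psi(m)-\log q$. Then*
$$0\le mq\,Ee\le\exp(-mq),\qquad \mu Ee^2\lesssim1,\qquad \mu^2E(e-\xi)^2\lesssim1\ \text{ if }\mu\ge1 .$$

*Proof.* We have $\psi(N'+1)-\psi(1)=\int_0^1\{1-(1-t)^{N'}\}\,dt/t$, whose mean is $\sum_{j=1}^{m-1}\{1-(1-q)^j\}/j$. Thus $Ee=\sum_{j\ge m}(1-q)^j/j$, which gives the first claim.

Let $\mu\ge1$. On $\{N'\ge\mu/2\}$, we have $|e-\xi|\lesssim\xi^2+1/\mu$. The complement has probability at most $\exp(-\mu/8)$, and there $|e-\xi|\lesssim1+\log\mu$. Now use $E\xi^2\le1/\mu$ and $E\xi^4\lesssim\mu^{-2}$. For $\mu<1$, use $|e|\lesssim1+|\log\mu|+N'$. ∎

Write $p_R=P(R)$, and let $R_{ia}$ be the cell of $\mathcal P_a$ containing $Z_i$. If $R=R_{ia}$ is heavy, put $\xi_{ia}=\{N(R)-1\}/\{(m-1)p_R\}-1$. Otherwise put $\xi_{ia}=0$. Define
$$k_a(x,y)=\sum_{R\in\mathcal P_a\text{ heavy}}\frac{\{1_R(x)-p_R\}\{1_R(y)-p_R\}}{p_R},\qquad W_a=\frac1{m-1}\sum_{i<j}k_a(Z_i,Z_j).$$
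Let $\xi_i$ and $W$ be the corresponding vectors.

The kernel $\pi_a(x,y)=\sum_{R\text{ heavy}}1_R(x)1_R(y)/p_R$ defines an orthogonal projection in $L^2(P)$. The kernel $k_a$ is obtained by centering it in both arguments, and $|k_a-\pi_a|\le2$. Consequently
$$Ek_a(x,Z)=0,\qquad \|k_a\|_{\rm op}\le1,\qquad \sup|k_a|+\sup_xEk_a(x,Z)^2\lesssim1/\tau. \tag{8}$$

**Lemma 4.** *With $\rho_n=n\tau^\alpha\log^2n$,*
$$E\Big|m(\hat\theta-\theta)-\sum_i\ell(Z_i)-W\Big|^2+E\sum_i\big|\hat\ell_i-\theta-\ell(Z_i)-\xi_i\big|^2\le C\rho_n^2+o(1/\tau).$$

*Proof.* Put $e(E)=\lambda(E)-\log P(E)$, and let $w_a$ be the ratio in Lemma 2 for $\mathcal P_a$. Then
$$\hat\ell_{ia}-\theta_a-\ell_a(Z_i)=-\log w_a(Z_i)+e(R_{ia})-1\{a=1\}\{e(A_i)+e(B_i)\}.$$
Since $n\tau^\alpha\ge1$, Lemma 2 shows that the first term contributes $O(\rho_n^2)$ to both expectations. Note also that $K^\circ\lesssim\rho_n$.

*Cell terms.* Let $T_a=\sum_ie(R_{ia})=\sum_RN(R)e(R)$, where empty cells contribute zero. Conditioning on $Z_i$ and applying Lemma 3 gives
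$$0\le ET_a\le K^\circ+o(1),\qquad E\sum_i\{e(R_{ia})-\xi_{ia}\}^2\lesssim K^\circ+\frac{K_a}{m\tau}=K^\circ+o(1/\tau).$$
Because $\psi(j+1)-\psi(j)=1/j$, adding $Z_1$ to the other points changes $T_a$ by $e(R_{1a})+1-1\{N(R_{1a})=1\}$. Also $W_a-\xi_{1a}$ does not depend on $Z_1$. Finally, $mP\{N(R_{1a})=1\}=\sum_Rmp_R(1-p_R)^{m-1}\le K^\circ+o(1)$. Thus (4) gives $\operatorname{Var}(T_a-W_a)\lesssim K^\circ+o(1/\tau)$.

*Strip terms.* Let $T=\sum_ie(A_i)$. The terms in $B_i$ are treated identically. Lemmas 1 and 3 give $ET=o(1)$ and $E\sum_ie(A_i)^2\lesssim\Gamma$.

Let $A$ range over the distinct first sides of cells of $\mathcal P_1$. Let $Q_A$ be the union of the cells with first side $A$, and put $q_A=P(Q_A)/|A|\le1$. Then $T=\sum_AN(Q_A)e(A)$ and $\sum_Aq_A\le\Gamma$. Each $u$ lies in at most $D\lesssim\log^2n$ of these intervals.

Let $N'$ denote counts without $Z_1$. Adding $Z_1=(U_1,V_1)$ changes $T$ by
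$$e(A_1)+\sum_{A\ni U_1}\tilde q_A,\qquad \tilde q_A=N'(Q_A)/N'(A),\quad 0/0=0 .$$
Conditioning on $N'(A)$ gives $E(\tilde q_A-q_A)^2\le2q_AE\{N'(A)+1\}^{-1}\le2q_A/(m|A|)$. Therefore
$$mE\Big\{\sum_{A\ni U_1}(\tilde q_A-q_A)\Big\}^2\le2D\Gamma .$$
The function $\bar q(u)=\sum_{A\ni u}q_A\le D$ is the first marginal density of $\bar c$, while that of $c$ is 1. Hellinger distance decreases on taking marginals, so Lemma 2 gives
$$\int(\bar q-1)^2\le(\sqrt D+1)^2\int(\sqrt{\bar q}-1)^2\lesssim D\tau^\alpha .$$
Apply (4), with $F'$ equal to 1 plus the value of $T$ without $Z_1$. This gives $\operatorname{Var}T\lesssim D\Gamma+Dm\tau^\alpha\le o(1/\tau)+C\rho_n$. ∎

*Completion of the proof.* By (8), $E|W|^2\lesssim1/\tau=o(n)$. The averages of $\ell$ over $\mathcal D_2$ and over the full sample differ by a centered vector with covariance $(1/m-1/n)\Sigma=o(1/n)$. Lemma 4 now gives the expansion. The bounds for a Euclidean tree use neither Lemma 1(iii) nor the strip terms, so they hold in any dimension. ∎

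### A.3 Proof of Theorems 2 and 3

The condition on $\tau$ says that $\rho_n^2=o(1/\tau)$. Let $b$ be a unit vector, which may depend on $n$ and $\mathcal D_1$. Put
$$\phi=b^T\ell,\qquad k=\sum_ab_ak_a,\qquad \varsigma^2=mb^T\Lambda b=mE\phi^2+\tfrac12b^TKb\gtrsim1/\tau .$$
By Lemma 1(ii) and (iii),
$$t_{aa'}:=E(\pi_a\pi_{a'})(Z_1,Z_2)=\sum_{\substack{R\in\mathcal P_a,\ R'\in\mathcal P_{a'}\\ \text{heavy}}}\frac{P(R\cap R')^2}{p_Rp_{R'}}=K_a1\{a=a'\}+o(1/\tau). \tag{9}$$
Truncating $|\ell|$ at $C\log n$ and using Lemma 2 gives
$$mE\phi^4\lesssim\varsigma^2\log^2n+o(1)=o(\varsigma^4). \tag{10}$$

***Normality.*** We use the martingale method of Hall (1984); see Robins et al. (2016) for related limit theorems. Write
$$\sum_i\phi(Z_i)+b^TW=\sum_id_i,\qquad d_i=\phi(Z_i)+\frac1{m-1}\sum_{j<i}k(Z_i,Z_j).$$
The $d_i$ are martingale differences. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives $\sum d_i/\varsigma\to N(0,1)$, provided $\sum Ed_i^4=o(\varsigma^4)$ and the conditional variances sum to $\varsigma^2\{1+o_P(1)\}$.

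Conditioning on $Z_i$ and using (8),
$$E\Big\{\sum_{j<i}k(Z_i,Z_j)\Big\}^4\lesssim m^2\tau^{-2}+m\tau^{-3}\lesssim m^2\tau^{-2}.$$
With (10), this proves the first condition.

By (9) and $|k_a-\pi_a|\le2$, we have $\sum Ed_i^2=\varsigma^2\{1+o(1)\}$. Let $k^{(2)}$ be the kernel of the square of the operator $k$. The $i$th conditional variance is
$$E\phi^2+\frac2{m-1}\sum_{j<i}(k\phi)(Z_j)+\frac1{(m-1)^2}\sum_{j,l<i}k^{(2)}(Z_j,Z_l).$$
Sum over $i$ and apply (8). The linear part has variance $O(mE\phi^2)$. The part with $j=l$ has variance $O(\tau^{-2}/m)$. The terms with $j<l$ are uncorrelated, and their total variance is $\lesssim Ek^{(2)}(Z_1,Z_2)^2\lesssim1/\tau$. All three variances are $o(\varsigma^4)$, which proves the second condition.

Lemma 4 now yields
$$m\,b^T(\hat\theta-\theta)/\varsigma\overset{\mathcal D}\to N(0,1). \tag{11}$$

***The variance estimator.*** We expand $\sum_i\{\phi(Z_i)+b^T\xi_i\}^2$ into three parts.

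First, (10) gives $\sum_i\phi(Z_i)^2=mE\phi^2+o_P(\varsigma^2)$.

Second,
$$\sum_i\phi(Z_i)\xi_{ia}=\frac1{m-1}\sum_{i\ne j}\phi(Z_i)\{\pi_a(Z_i,Z_j)-(\pi_a1)(Z_i)\}.$$
This kernel has conditional mean zero given $Z_i$. Its conditional mean given $Z_j$ has variance at most $E\phi^2$, and its second moment is $O(E\phi^2/\tau)$. By the variance formula for $U$-statistics, the sum has mean zero and variance $O(mE\phi^2)$. It is therefore $o_P(\varsigma^2)$.

Third, let $F=\sum_i\xi_{ia}\xi_{ia'}$. Conditioning on $Z_i$ gives $EF=\{m/(m-1)\}\{t_{aa'}+O(1)\}$. Put $\epsilon_n=\{\log n/(m\tau)\}^{1/2}$. By Bernstein's inequality, all heavy cells satisfy $N(R)=(m-1)p_R\{1+O(\epsilon_n)\}$ with probability at least $1-n^{-10}$.

On this event, deleting $Z_1$ removes one term of size $O(\epsilon_n^2)$ from $F$. It changes $O(m\tau)$ other terms, each by $O\{\epsilon_n/(m\tau)\}$. Off the event, the change is $O(n^3)$. So (4) gives $\operatorname{Var}F\lesssim m\epsilon_n^2=o(\tau^{-2})$. By (9), $F=K_a1\{a=a'\}+o_P(1/\tau)$.

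Combining the three parts with Lemma 4 and the Cauchy–Schwarz inequality,
$$\sum_i\{b^T(\hat\ell_i-\theta)\}^2=mE\phi^2+b^TKb+o_P(\varsigma^2).$$
By (11), centering at $\hat\theta$ changes the left side by $O_P(\varsigma^2/m)$. Subtracting $b^TKb/2$ shows that $b^T\hat\Lambda b/b^T\Lambda b\to1$ in probability.

Now take $b$ proportional to $\Lambda^{-1/2}y$ for fixed $y\neq0$. The Cramér–Wold device and polarization prove Theorem 2. ∎

***Proof of Theorem 3.*** By Lemma 2, $\theta$ and $\Sigma$ are bounded over the class. Also $\tau^\alpha\log^2n=o(n^{-1/2})$. Part (a) follows from Theorem 1 and Taylor's formula.

Let $s_g^2=\nabla g(\theta)^T\Lambda\nabla g(\theta)/m$. Since $\hat\theta-\theta=O_P(n^{-1/2})$, Taylor's formula and Theorem 2 give
$$g(\hat\theta)-g(\theta)=\nabla g(\theta)^T(\hat\theta-\theta)+O_P(1/n),\qquad \hat s_g=\{1+o_P(1)\}s_g+O_P(1/n). \tag{12}$$
Moreover, $ns_g\gtrsim|\nabla g(\theta)|/\sqrt\tau$. By (11), the studentized statistic converges to $N(0,1)$ whenever $|\nabla g(\theta)|/\sqrt\tau\to\infty$. For $MI$ and $DMI$, $|\nabla g|\gtrsim1$. For $\Delta$, $|\nabla g|\asymp MI+|H(X)-H(Y)|$. This proves (b) and the first claim of (c). Remark 1 follows from (12), since $\nabla g^T\ell=0$ under independence.

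For (d), fix $\epsilon>0$. On the event $|\nabla g^T(\hat\theta-\theta)|\le(z-\epsilon)s_g$, (12) shows that the interval covers $\Delta$ except with probability $o(1)$. This event is certain if $\nabla g=0$. Otherwise apply (11), and let $\epsilon\downarrow0$.

Finally, suppose $MI=0$ and $H(X)=H(Y)$. Then $\Lambda$ is diagonal. Put $\hat d=\hat\theta_3-\hat\theta_2$, $s_1^2=\Lambda_{11}/m$ and $s_2^2=(\Lambda_{22}+\Lambda_{33})/m$. By (11), $(\hat\theta_1/s_1,\hat d/s_2)$ converges to a standard normal pair $(\eta_1,\eta_2)$. Also
$$\hat\Delta=\{1+o_P(1)\}\,\hat\theta_1\hat d/2,\qquad \hat s_\Delta^2=\{1+o_P(1)\}(s_1^2\hat d^2+s_2^2\hat\theta_1^2)/4 .$$
The limit is thus $\eta_1\eta_2/(\eta_1^2+\eta_2^2)^{1/2}$. In polar coordinates this is $R\sin(2\Theta)/2$, which has law $N(0,1/4)$. ∎

### A.4 Proof of Theorem 4

Fix a smooth $\varphi$ supported in $(0,1)$, with $|\varphi|\le1$, $\int\varphi=0$ and $\varphi=1$ on $[1/8,1/4]$. Let $\Phi(u,v)=\varphi(u)\varphi(v)$, and let $\Phi_Q$ be its affine copy on a square $Q$. Adding a multiple of $\Phi_Q$ to a density leaves its marginals unchanged.

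We always use the marginals of $P_0$. They satisfy $\omega_f(t)\le2t$, and they give $DMI=-\Delta=MI/3$.

***Parts (a) and (b).*** We use random signs, as in Ingster (1987). Cut $[1/4,3/4]^2$ into $J^2$ equal squares, and set
$$c_\zeta=1+\tfrac12J^{-\alpha}\sum_Q\zeta_Q\Phi_Q,\qquad \zeta_Q=\pm1 .$$
Only boxes meeting $[1/4,3/4]^2$ have nonzero oscillation. For these, widths and lengths are comparable, so $P(B)\le t$ forces the diameter to be $O(\sqrt t)$. Hence
$$h_{c_\zeta}(B)\lesssim J^{-2\alpha}\min(1,J^2t)|B|\le t^\alpha|B| .$$
So all these laws lie in $\mathcal F(\alpha,L)$ for large $L$, whatever the value of $J$. They satisfy $MI\asymp J^{-2\alpha}$ and $E|\ell|^2\lesssim J^{-2\alpha}$.

Average the $n$-fold laws over independent uniform signs. The likelihood ratio of this mixture against $P_0^n$ has second moment
$$E\Big(1+x\sum_Q\zeta_Q\zeta'_Q\Big)^n\le\exp(n^2x^2J^2/2),\qquad x=\tfrac14J^{-2\alpha}\int\Phi_Q^2\le J^{-2\alpha-2}.$$
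Take $J=\lceil An^{1/(2\alpha+1)}\rceil$. For any $\eta>0$, a large constant $A$ makes the total variation distance at most $\eta$. Every alternative has $|g|\ge\epsilon r_n$ for some $\epsilon>0$.

Under $P_0$, a uniformly valid interval thus contains both 0 and a point of modulus at least $\epsilon r_n$ with probability at least $1-2p-\eta-o(1)$. This proves (a).

A uniformly efficient estimator would have error $o_P(n^{-1/2})$ uniformly over these laws and $P_0$, because $E|\ell|^2\to0$. If $\alpha\le1/2$, then $r_n\ge n^{-1/2}$. The estimator would distinguish $P_0^n$ from the mixture with vanishing error, a contradiction. This proves (b).

***Part (c).*** The upper bound follows from Proposition 1(a) and Theorem 1.

For the lower bound, put $F(y)=\int(1+y\Phi)\log(1+y\Phi)$ for $0\le y\le1/2$. Then $F'(0)=0$, and for even $q\ge2$,
$$F^{(q)}(y)=(q-2)!\int\Phi^q(1+y\Phi)^{1-q}>0. \tag{13}$$

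If $\alpha'>1/2$, choose $\alpha''\in(1/2,\alpha')$. Compare the densities $1+y\Phi$ at $y=1/4$ and $y=1/4+n^{-\alpha''}$. Their $n$-fold laws have total variation distance $o(1)$, while their values of $MI$ differ by order $n^{-\alpha''}$. This gives the claim.

It remains to treat $\alpha'>\alpha$, for which we match moments as in Lepski et al. (1999). Choose $\alpha''\in(\alpha,\alpha')$. Define $t$ by $t^\gamma=n^{-\alpha''}$, and put $w=t^{(\gamma-1)/2}$. The copula density
$$c_0(u,v)=1-(1-t)\Phi(u/w,v/w)$$
equals $t$ on $[w/8,w/4]^2$. Cut this square into $N$ equal squares $Q$ of side $r\asymp t^{\gamma/(2s)}$. Then $N\gtrsim1/t$ and $Ntr^2=t^\gamma/64$. Set
$$c_\zeta=c_0+t\sum_Q\zeta_Q\Phi_Q,\qquad 0\le\zeta_Q\le1/2 .$$

We first check that $c_\zeta\in\mathcal C$. We have $t/2\le c_\zeta\le2$, and for $t/2\le y<1$,
$$P(c_\zeta\le y)\le yw^2\lesssim y^\gamma .$$
The function $c_0$ extends to a nonnegative function on $\mathbb R^2$ with Hessian $O(w^{-2})$. Taylor's formula then gives $|\nabla c_0|^2\lesssim w^{-2}c_0$, so $\int|\nabla\sqrt{c_0}|^2\lesssim1$.

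The difference $\sqrt{c_\zeta}-\sqrt{c_0}$ has squared $L^2$ norm $O(t^\gamma)$, and its gradient has squared norm $O(t^\gamma/r^2)$. So the integral in (2) is at most a multiple of $|y|^2+t^\gamma\min(1,|y|^2/r^2)$. This is $O(|y|^{2s})$ for $|y|\le\sqrt2$, as required.

Fix an even $q$. Let $\Pi_0$ give mass $2^{1-q}\binom qj$ to $j/(2q)$ for even $j\in\{0,\dots,q\}$, and let $\Pi_1$ do the same for odd $j$. Their difference acts as a $q$th finite difference. Their moments of order below $q$ therefore agree, while $\int F\,d\Pi_0>\int F\,d\Pi_1$ by (13).

Draw the $\zeta_Q$ independently from $\Pi_0$ or from $\Pi_1$. Since
$$MI(c_\zeta)=MI(c_0)+tr^2\sum_QF(\zeta_Q),$$
Chebyshev's inequality shows that $MI$ lies within $o_P(t^\gamma)$ of its prior mean. The two prior means differ by order $t^\gamma\gg n^{-\alpha'}$.

The likelihood factorizes over the squares $Q$. Each factor is a polynomial in $\zeta_Q$ whose degree is at most the number of observations in $Q$. Hence the two mixtures coincide on the event that every $Q$ holds fewer than $q$ observations.

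Each $Q$ has probability $tr^2\asymp n^{-\alpha''/\alpha}$. The complementary event thus has probability at most $N(ntr^2)^q$, which tends to zero for large fixed $q$, since $N\le1/(tr^2)$. The mixtures have total variation distance $o(1)$. Under one of them, any estimator errs by more than $n^{-\alpha'}$ with probability at least $1/2-o(1)$. ∎
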